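# A short proof of consistency for the zero-inflated kernel quantile centile chart

Claude

*Autonomous unpublished manuscript*

*Abstract:* The zero-inflated kernel quantile (ZIKQ) estimator of Wang, Zhang and Wei builds centile charts for a clinical score with an absorbing state at zero. We give an elementary proof of their consistency theorem. A deterministic inequality bounds the error of the fitted line in terms of two score sums and the weights of four rectangles, and Chebyshev's inequality controls these quantities. One argument covers interior ages, boundary ages and the change point at which the calibrated quantile level tends to zero. It needs no quadratic approximation, convexity lemma or uniform law of large numbers.

*Key words and phrases:* Consistency, Local linear fitting, Quantile regression, Zero-inflated data.

## 1. Introduction

In a deteriorating disease such as Duchenne muscular dystrophy, a clinical score changes with age and eventually falls to zero, where it stays. A centile chart for the score must allow for a mass at zero that grows with age. Wang, Zhang and Wei (2025), henceforth WZW, proposed the ZIKQ estimator for this purpose. It uses an estimated survival function to convert the target quantile level into a level for the positive scores, and then fits a local linear quantile regression. Their Theorem 1 states that the estimator is consistent at every quantile level, at both interior and boundary ages.

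According to the outline in their Section 3, on which our comparison rests, WZW adapt the proof of Fan, Hu and Truong (1994). That approach approximates the rescaled objective by a quadratic and passes to minimizers through the convexity lemma (Pollard, 1991). When only consistency is wanted, the shortest route known to us is to compute the pointwise limit of the convex objective and apply an argmin theorem (Hjort and Pollard, 1993). However, this requires the limit to have a unique minimizer. Uniqueness fails at the change point, where the target level equals the mass at zero: there, every line that is nonpositive on the kernel window minimizes the limit. The related estimators of Ling et al. (2022) and Lyu, Belalia and Hussein (2026) interpolate over a shrinking range of levels near this point, but ZIKQ has no such device.

We replace the limit criterion by a finite-sample inequality. Relative to the horizontal line at the true quantile, any other line incurs a linear change in loss plus a nonnegative penalty. A line far from the horizontal one passes beyond one of four small rectangles, and every observation in that rectangle contributes to the penalty. Centering the design at its weighted mean shows that the two lower rectangles are not needed at the change point, which is exactly when they are empty.

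Several ingredients are borrowed. The decomposition of the loss is the identity of Knight (1998). Bounding its nonnegative part by counting observations is in the spirit of the small-ball method of Mendelson (2015). The special role of the design mean for regression quantiles goes back to Bassett and Koenker (1982). Our contribution is to combine these in an inequality that remains effective as the level tends to zero.

Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 comments on their scope. The Supplement, included below, contains complete proofs.

## 2. Methodology

### 2.1 Statistical model

Let $Y\ge0$ be the score and $T$ the age at measurement, with density $f$. Write $S(t)$ for the probability that the score is still positive at age $t$, and $G(\cdot\mid t)$ for the distribution function of a positive score. Then
$$
F(y\mid t)=1-S(t)+S(t)G(y\mid t),\qquad y\ge0 .
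$$
For $\tau\in(0,1)$, the target is $Q_Y(\tau\mid t)=\inf\{y:F(y\mid t)\ge\tau\}$. It equals $0$ if $\tau\le1-S(t)$. Otherwise it equals $G^{-1}(\tau^*\mid t)$, where
$$
\tau^*=1-(1-\tau)/S(t).
$$
The *change point* is the case $\tau=1-S(t)$, that is, $\tau^*=0$.

### 2.2 Estimation of $Q_Y(\tau\mid t)$

The data are $(Y_i,T_i)$, $i=1,\dots,n$, and $\hat S$ is an estimator of $S$. If $\tau\le1-\hat S(t)$, set $\hat Q_Y(\tau\mid t)=0$. Otherwise $\hat\tau^*=1-(1-\tau)/\hat S(t)$ lies in $(0,1)$, and $\hat Q_Y(\tau\mid t)=\hat a$, where $(\hat a,\hat b)$ is any minimizer of
$$
\sum_{i=1}^n \mathbf 1\{Y_i>0\}\,\rho_{\hat\tau^*}\{Y_i-a-b(T_i-t)\}\,K\Big(\frac{T_i-t}{h}\Big). \tag{2.1}
$$
Here $K$ is a kernel, $h$ is a bandwidth, and $\rho_\alpha(r)=\alpha r+(-r)_+$ is the check function.

### 2.3 Bandwidth selection

The theorem of WZW is stated for a bandwidth sequence $h=h_n$ with $h\to0$ and $nh\to\infty$. In practice they use the rule of Yu and Jones (1998),
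$$
h=h_{\rm mean}\big[\hat\tau^*(1-\hat\tau^*)/\phi\{\Phi^{-1}(\hat\tau^*)\}^2\big]^{1/5}, \tag{2.2}
$$
where $h_{\rm mean}$ is a bandwidth for mean regression, and $\phi$ and $\Phi$ are the standard normal density and distribution function. Proposition 1 below extends the theorem to data-driven bandwidths.

## 3. Asymptotic consistency

We evaluate the chart at an age $t_n$ of one of two kinds.

- *Interior:* $t_n=t$, a fixed interior point of the support of $T$. Put $J=\mathbb R$.
- *Boundary:* the support is $[0,1]$, $t=0$, and $t_n=ch$ with $c\ge0$. Put $J=[-c,\infty)$.

The right endpoint is handled by reflection. The estimator at $t_n$ is that of Section 2.2 with $t_n$ in place of $t$. Limits as $s\to t$ are taken within the support, and values at an endpoint are one-sided limits.

**Assumptions K (for the kernel weights):**

- (K1) $K\ge0$ has bounded support, $\int K(v)\,dv=1$ and $\int vK(v)\,dv=0$.
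- (K2) The pairs $(Y_i,T_i)$ are i.i.d., and $f(s)\to f(t)\in(0,\infty)$ as $s\to t$.

**Assumptions Q (for the quantile):**

- (Q1) $P(Y\in B\mid T=s)\to P(Y\in B\mid T=t)$ as $s\to t$, for every interval $B$.
- (Q2) If $S(t)>0$, then $G=G(\cdot\mid t)$ is continuous and strictly increasing on $[0,\infty)$.
- (Q3) $\hat S(t_n)-S(t_n)\xrightarrow{p}0$.

All of these hold in the setting of WZW. Condition (K1) is their (A1) and (B1), and (K2) is contained in their (A2), (B2) and (C1). Condition (Q1) follows by Scheffé's lemma from the pointwise convergence of conditional densities in (A3) and (B3). At an endpoint, the integrable envelope in (B4) ensures that the limit is a probability density. Condition (Q2) follows from (C2). Finally, (Q3) is their standing requirement that $\hat S$ be consistent, and $\hat S$ may depend on the sample in any way. Their other conditions are not used, so the following theorem contains their Theorem 1.

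**Theorem 1.** *Under Assumptions K and Q, if $h\to0$ and $nh\to\infty$, then for every $\tau\in(0,1)$,*
$$
\hat Q_Y(\tau\mid t_n)\xrightarrow{p}Q_Y(\tau\mid t)\qquad\text{and}\qquad \hat Q_Y(\tau\mid t_n)-Q_Y(\tau\mid t_n)\xrightarrow{p}0 .
$$

The proof, in Section S1, consists of a deterministic bound (Lemma 1), the weak law for a kernel average (Lemma 2), and the substitution of one into the other. The next statement is an addition, proved in Section S2. Theorem 1 does not depend on it.

**Proposition 1.** *Suppose also that $K$ is Riemann integrable. Then Theorem 1 holds for any data-dependent $h$ with $h\xrightarrow{p}0$ and $nh\xrightarrow{p}\infty$, where the boundary ages are those with $t_n/h\xrightarrow{p}c$.*

When $\tau^*>0$, the bracket in (2.2) converges to a positive constant, so $h$ inherits both conditions from $h_{\rm mean}$. At the change point the bracket diverges as $\hat\tau^*\downarrow0$. The conditions must then be imposed on the bandwidth actually used, as in the original theorem.

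## 4. Discussion

The estimated level causes no extra work because it enters Lemma 1 only through two sums that are linear in it. The boundary changes only the limiting design distribution, and any such distribution with a density will do. Independence is used only for the variance bound in Lemma 2, so Theorem 1 extends to any sampling scheme under which the conclusion of that lemma holds.

Like the theorem of WZW, ours is pointwise in age and takes the consistency of $\hat S$ as given. Bias expansions and Bahadur representations require finer arguments and more smoothness; see Guerre and Sabbah (2012) for levels away from zero and one.

## Supplementary Materials

### S1. Proof of Theorem 1

**Lemma 1.** *Let $y_i>0$, $x_i\in\mathbb R$ and $w_i\ge0$ be finitely many numbers with $\sum w_i=1$ and $\sum w_ix_i=0$. Fix $\alpha\in(0,1)$, $q\ge0$ and $\varepsilon,\delta>0$. Put*
$$
\psi_i=\alpha-\mathbf 1\{y_i\le q\},\qquad \eta=\Big|\sum w_i\psi_i\Big|+\frac1\delta\Big|\sum w_i\psi_ix_i\Big| .
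$$
*Let $\pi$ be the smallest total weight among the four rectangles*
$$
\mathcal R(\kappa,\sigma)=\{i:\ \kappa x_i\ge\delta,\ \ 0<\sigma(y_i-q)\le\varepsilon\},\qquad \kappa,\sigma\in\{-1,1\},
$$
*where the two with $\sigma=-1$ are omitted if $q=0$. If $\pi>2\eta$, then*
$$
\sum w_i\rho_\alpha(y_i-q-m-\beta x_i)\le\sum w_i\rho_\alpha(y_i-q)\quad\Longrightarrow\quad |m|+\delta|\beta|\le2\varepsilon .
$$

*Proof.* Write $r_i=y_i-q$, $d_i=m+\beta x_i$ and $D=|m|+\delta|\beta|$. From $\rho_\alpha(r)=\alpha r+(-r)_+$,
$$
\rho_\alpha(r_i-d_i)-\rho_\alpha(r_i)=R_i-\psi_id_i,\qquad
R_i=\begin{cases}(d_i-r_i)_+,& r_i>0,\\ (r_i-d_i)_+,& r_i\le0.\end{cases}
$$
The assumed comparison of losses therefore gives
$$
0\le\sum w_iR_i\le\sum w_i\psi_id_i\le\eta D. \tag{S.1}
$$

Let $\sigma=1$ if $m\ge0$, and $\sigma=-1$ otherwise. If $q=0$, then every $\psi_i$ equals $\alpha$, so $\sum w_i\psi_id_i=\alpha m$ and (S.1) forces $\sigma=1$. Thus the omitted rectangles never arise.

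Choose $\kappa$ with $\sigma\beta=\kappa|\beta|$. For $i\in\mathcal R(\kappa,\sigma)$,
$$
R_i\ge\sigma d_i-\sigma r_i=|m|+|\beta|\kappa x_i-\sigma r_i\ge D-\varepsilon .
$$
All other $R_i$ are nonnegative, so (S.1) yields $\pi(D-\varepsilon)\le\eta D\le\pi D/2$. Hence $D\le2\varepsilon$. ∎

From now on, let $U_i=(T_i-t_n)/h$.

**Lemma 2.** *For every interval $B$ and every integrable function $\chi$ with bounded support,*
$$
M_n(\chi):=\frac1{nh}\sum_{i=1}^n\chi(U_i)\mathbf 1\{Y_i\in B\}\ \xrightarrow{p}\ f(t)\,P(Y\in B\mid T=t)\int_J\chi(u)\,du .
$$

*Proof.* For large $n$,
$$
EM_n(\chi)=\int_J\chi(u)\,f(t_n+hu)\,P(Y\in B\mid T=t_n+hu)\,du .
$$
By (K2), $f$ is bounded near $t$, say by $C$. By (K2), (Q1) and dominated convergence, the mean tends to the stated limit. If $\chi$ is bounded, then $\operatorname{Var}M_n(\chi)\le C\int\chi^2/(nh)\to0$, and Chebyshev's inequality applies. In general, truncate to $\chi_k=\chi\mathbf 1\{|\chi|\le k\}$. For large $n$ we have $E|M_n(\chi-\chi_k)|\le C\int|\chi-\chi_k|$, and this bound tends to zero as $k\to\infty$. ∎

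*Proof of Theorem 1.* Put $q=Q_Y(\tau\mid t)$ and fix $\varepsilon>0$. By (Q2),
$$
F(q-\varepsilon\mid t)<\tau<F(q+\varepsilon\mid t).
$$
By (Q1), these inequalities persist at $t_n$ for large $n$, so $Q_Y(\tau\mid t_n)\to q$. It therefore suffices to prove $\hat Q_Y(\tau\mid t_n)\xrightarrow{p}q$.

By (Q1) and (Q3), $\hat S(t_n)\xrightarrow{p}S(t)$. If $\tau<1-S(t)$, then $\hat Q_Y(\tau\mid t_n)=0=q$ with probability tending to one. Suppose instead that $\tau\ge1-S(t)$. Then $S(t)>0$ and
$$
\hat\tau^*\xrightarrow{p}\tau^*=G(q)\in[0,1).
$$
On the event $\hat\tau^*\le0$ the estimate is zero. This is exactly right if $\tau^*=0$, and the event has vanishing probability if $\tau^*>0$. It remains to bound $|\hat a-q|$ on the event $\hat\tau^*>0$.

*The weights.* Keep only the indices with $Y_i>0$, and let $w_i$ be proportional to $K(U_i)$ with $\sum w_i=1$. By (K1), $\int_JK\ge\int_0^\infty K>0$. Let $\nu$ be the probability measure with density proportional to $K\mathbf 1_J$. Taking a ratio in Lemma 2 shows that the weights are well defined with probability tending to one, and that
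$$
\sum w_i\,\zeta(U_i)\mathbf 1\{Y_i\in B\}\xrightarrow{p}G(B)\int\zeta\,d\nu . \tag{S.2}
$$
Here $B\subset(0,\infty)$ is any interval, $G(B)$ is its probability under $G$, and $\zeta(u)$ is $1$, $u$, or the indicator of a half-line.

In particular, $\bar U=\sum w_iU_i\xrightarrow{p}u_0=\int u\,d\nu$. Since $\nu$ has a density, it has mass on both sides of its mean. Choose $\delta>0$, independently of $\varepsilon$, such that
$$
\nu\{u:\kappa(u-u_0)\ge2\delta\}>0\qquad\text{for }\kappa=\pm1 .
$$
We apply Lemma 1 with $y_i=Y_i$, $x_i=U_i-\bar U$ and $\alpha=\hat\tau^*$.

*The scores vanish.* By (S.2), for $j=0,1$,
$$
\sum w_i\psi_iU_i^j\xrightarrow{p}\{\tau^*-G(q)\}\int u^j\,d\nu=0 .
$$
Since $\bar U$ converges, $\eta\xrightarrow{p}0$.

*The rectangles keep their weight.* When $|\bar U-u_0|\le\delta$, the rectangle $\mathcal R(\kappa,\sigma)$ contains
$$
\{i:\ \kappa(U_i-u_0)\ge2\delta,\ \ 0<\sigma(Y_i-q)\le\varepsilon\}.
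$$
By (S.2) and (Q2), the weight of this set has a positive limit unless $q=0$ and $\sigma=-1$, which is the omitted case. Hence $P(\pi>2\eta)\to1$.

*Conclusion.* The fitted line can be written as
$$
\hat a+\hat b(T_i-t_n)=q+m+\beta x_i,\qquad \beta=h\hat b,\quad m=\hat a-q+\beta\bar U .
$$
It minimizes (2.1), so its loss is at most that of the constant $q$. Let the support of $K$ lie in $[-L,L]$, so that $|\bar U|\le L$. On the event $\{\hat\tau^*>0,\ \pi>2\eta\}$, Lemma 1 gives
$$
|\hat a-q|\le|m|+L|\beta|\le2\varepsilon(1+L/\delta).
$$
As $\varepsilon$ was arbitrary, the theorem follows. ∎

### S2. Proof of Proposition 1

The proof above uses the bandwidth only through $t_n\to t$ and Lemma 2, applied to $\chi=K\zeta$. It is thus enough to prove Lemma 2 for random $h$ and Riemann integrable $\chi$.

Fix $B$. Put $\lambda=f(t)P(Y\in B\mid T=t)$ and $N(r)=\#\{i:Y_i\in B,\ t<T_i\le t+r\}$. We claim that
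$$
N(r_n)/(nr_n)\xrightarrow{p}\lambda\qquad\text{whenever } r_n\xrightarrow{p}0 \text{ and } nr_n\xrightarrow{p}\infty . \tag{S.3}
$$
This is a classical type of ratio limit (compare Wellner, 1978), and we prove it directly.

Choose constants $a_n,b_n$ with $na_n\to\infty$, $b_n\to0$ and $P(a_n\le r_n\le b_n)\to1$. Fix $\gamma>1$, and consider the grid of points $r=a_n\gamma^k\le\gamma b_n$, $k\ge0$. On this grid the means of $N(r)/(nr)$ tend to $\lambda$ uniformly. The variances sum to at most $\sum_{k\ge0}C/(na_n\gamma^k)$, which tends to zero. By Chebyshev's inequality and a union bound, $N(r)/(nr)\xrightarrow{p}\lambda$ uniformly on the grid. Since $N$ is nondecreasing,
$$
\lambda/\gamma-o_p(1)\le N(r_n)/(nr_n)\le\gamma\lambda+o_p(1).
$$
Letting $\gamma\downarrow1$ proves (S.3). At an interior point the same holds for counts to the left of $t$, and at the boundary those counts are zero.

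Now let $c_n=(t_n-t)/h\xrightarrow{p}c$, with $c=0$ in the interior case. We have $U_i\in(v_1,v_2]$ exactly when $T_i-t\in((c_n+v_1)h,\,(c_n+v_2)h]$. For $v_1,v_2\ne-c$, apply (S.3) with $r_n=|c_n+v_j|h$, $j=1,2$, and add or subtract the two counts. This proves Lemma 2 for the indicator of $(v_1,v_2]$.

A Riemann integrable $\chi$ with bounded support lies between two linear combinations of such indicators whose integrals are arbitrarily close. Since $M_n(\chi)$ is linear and monotone in $\chi$, Lemma 2 holds for $\chi$. ∎
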